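# The Optimal Runtime of $(1\overset{+}{,}\lambda)$ ES with Isotropic Mutations on Moderately Conditioned Quadratic Landscapes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $(1+\lambda)$ ES and the $(1,\lambda)$ ES with isotropic mutations in $\mathbb R^n$. Jägersküpper proved that they need $\Omega(n/\ln\lambda)$ steps to halve the distance from the optimum, and that the 1/5-rule needs $O(n/\sqrt{\ln\lambda})$ steps on SPHERE. He asked whether a simple adaptation makes the $(1,\lambda)$ ES optimal. We determine how the optimal runtime depends on the landscape, including its leading constant.

For a convex quadratic whose Hessian $A$ has eigenvalues $a_1\le\dots\le a_n$, let
$$D(A)=\min_{0<\nu<a_1}\ \frac1\nu\sum_{i=1}^n\frac{a_i^2}{a_i-\nu}.$$
Assume that $a_n/a_1\le n^\varepsilon$ and $2\le\lambda\le\exp(n^\varepsilon)$ for a small constant $\varepsilon>0$, and that at least $n^{1-\varepsilon}$ eigenvalues are $(1+o(1))a_1$. Let $b$ be polynomial in $n$ and $\omega(\ln^4n)$, and let $c_\lambda$ be the expected maximum of $\lambda$ standard normal variables. With an overwhelming probability, $b$ halvings take every $(1,\lambda)$ ES with Gaussian mutations at least $(1-o(1))\,bD(A)\ln2/(2c_\lambda^2)$ steps, even if its adaptation knows the function. For $\lambda\to\infty$ the same holds for all isotropic mutations and for elitist selection.

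Conversely, a comparison-based rule that knows nothing about $A$ attains this bound up to a factor $1+o(1)$, provided the initial mutation strength is within a factor $n^\varepsilon$ of the distance divided by $n$. Both bounds extend to twice continuously differentiable functions close to a minimum with such a Hessian.

## 1. INTRODUCTION

A $(1\overset{+}{,}\lambda)$ evolution strategy (ES) maintains one search point in $\mathbb R^n$ and creates $\lambda$ mutants of it in each step. Under comma selection it moves to the best mutant. Under plus (elitist) selection it does so only if that mutant is no worse than the parent. If the mutations are isotropic, their lengths are the only thing left to control. It is natural to ask how fast the search can be under the best possible control, and whether a rule that only compares function values can reach this speed.

Jägersküpper (2006a) proved that $b$ halvings of the distance from the optimum take more than $0.64\,bn/\ln(1+3\lambda)$ steps with an overwhelming probability, for every function. On SPHERE he obtained an upper bound of $O(bn/\sqrt{\ln\lambda})$ steps for the 1/5-rule of Rechenberg (1973). For comma selection this requires $\lambda$ to exceed an unspecified constant. He also outlined an order-optimal rule for plus selection and left the comma case open.

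Teytaud and Gelly (2006) and Fournier and Teytaud (2011) derived lower bounds for much wider classes of algorithms by counting the possible outcomes of selection. On SPHERE, the best mutation strength is known from progress-rate theory (Beyer, 2001; Auger and Hansen, 2006). None of these lower bounds grows when the landscape becomes ill-conditioned.

Beyond SPHERE, runtime results concern particular rules. Jägersküpper (2006b) showed that the $(1+1)$ ES with the 1/5-rule is slowed down in proportion to the condition number on a class of quadratic forms. Morinaga et al. (2021, 2024) proved a convergence rate of order at least $a_1/\operatorname{Tr}A$ for success-based $(1+1)$ ES; see He (2026) for a recent bound under weaker assumptions on the function. For non-elitist strategies, Touré et al. (2023) and Gissler (2026) established linear behavior and linear convergence, with rates expressed through a stationary distribution.

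Closest to our formula is the work of Beyer and Melkozerov (2014). In a mean-value model of an ES on ellipsoids, they obtain the steady-state rate from an eigenvalue problem for the squared coordinates. A similar characteristic equation governs stochastic gradient descent in high dimension (Paquette et al., 2021). Akimoto et al. (2020) rigorously analyzed the gain of a single step on quadratics. To our knowledge, the best runtime over all adaptation rules has not been determined for non-spherical quadratics.

We determine it under the assumptions stated in the abstract. The quantity $D(A)$ equals $4n$ for SPHERE and always lies between $\operatorname{Tr}A/a_1$ and $4\operatorname{Tr}A/a_1$. Thus our lower bound (Theorem 2) exceeds Jägersküpper's by a factor of order $\operatorname{Tr}A/(na_1)$, which can be of the order of the condition number. Our upper bounds (Theorems 3 and 4) match it and answer his question for every $\lambda\ge2$ in our range.

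Section 2 describes the algorithms and the landscapes, and Section 3 analyzes a single step. The lower bound is proved in Section 4 and the upper bound in Section 5. Section 6 discusses the results and their limits.

## 2. ALGORITHMS, FITNESS LANDSCAPES

We place the optimum at the origin and write $x_t$ for the search point after $t$ steps, where $x_0\ne0$. Let
$$T_b:=\min\{t:|x_t|\le2^{-b}|x_0|\}.$$
Each step costs $\lambda$ function evaluations.

For the lower bound we allow *arbitrary adaptation*. In each step, $\lambda$ lengths are drawn from any joint distribution, which may depend on the function $f$, on the position of the optimum and on the entire history. Then $\lambda$ independent, uniformly random directions are drawn. This gives mutation vectors $m_1,\dots,m_\lambda$, and comma or plus selection is applied to the points $x+m_i$. Ties are broken arbitrarily.

The mutations are called *Gaussian* if $m_i=\sigma Z_i$ with independent standard normal vectors $Z_i$. The common mutation strength $\sigma>0$ may again be adapted arbitrarily.

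Let $A$ be symmetric and positive definite with eigenvalues $a_1\le\dots\le a_n$. Scaling $f$ does not affect selection, so we assume $a_1=1$. Put
$$S(\nu):=\sum_{i=1}^n\frac{a_i^2}{a_i-\nu},\qquad D=D(A):=\min_{0<\nu<1}\frac{S(\nu)}\nu .$$
We refer to the following conditions, in which $\varepsilon>0$ is a sufficiently small absolute constant.

- **(C1)** $a_n\le n^\varepsilon$, $\;2\le\lambda\le\exp(n^\varepsilon)$, and $1\le b=\mathrm{poly}(n)$.
- **(C2)** The function $f$ is measurable and $\nabla f(0)=0$. On the ball of radius $n|x_0|$ around $0$ it is twice continuously differentiable with $\|\nabla^2f-A\|\le n^{-1/2}$.
- **(C3)** $a_{\lceil n^{1-\varepsilon}\rceil}=1+o(1)$.
- **(C4)** The initial mutation strength satisfies $n^{-\varepsilon}\le\sigma n/|x_0|\le n^\varepsilon$.

Condition (C2) holds for $f(x)=\frac12x^\top Ax$ and every $x_0$. It also holds for every $C^2$ function with Hessian $A$ at its minimum, once $x_0$ is close enough. Condition (C3) is used only for the lower bound, and (C4) only for the upper bound.

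We now define the rules for the upper bound. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and write $c=c_\lambda$. We use the standard facts $c\ge1/\sqrt\pi$, $c^2\le2\ln\lambda$, and $c^2\sim2\ln\lambda$ as $\lambda\to\infty$. For a parameter $\vartheta\in[1/4,1)$ put
$$p:=\bar\Phi(\vartheta c),\qquad k:=\min\{\lambda,\lfloor1/p\rfloor\},\qquad p^*:=1-(1-p)^k .$$
The $(1,\lambda)$ ES with the **$\vartheta$-rule** repeats the following step.

1. FOR $i=1,\dots,\lambda$ DO $y_i:=x+\sigma Z_i$.
2. IF $\min_{i\le k}f(y_i)<f(x)$ THEN $\sigma:=\sigma e^{(1-p^*)/\sqrt n}$ ELSE $\sigma:=\sigma e^{-p^*/\sqrt n}$.
3. Replace $x$ by a best point among $y_1,\dots,y_\lambda$.

The step is *successful* if the test in instruction 2 holds. The update has the multiplicative form of Kern et al. (2004). Counting successful steps rather than successful mutants follows Jägersküpper's modified rule.

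The best $\vartheta$ depends on $A$. The **self-tuning rule** finds it during the run. Let $G:=4\lceil\ln n\rceil$. The *candidates* are the values $\vartheta=j/G$ for integers $G/4\le j<G$. Each candidate has a *record*, initially $0$. The rule repeats the following phase.

1. Choose a candidate $\vartheta$ with the smallest record.
2. Run the $\vartheta$-rule until $\sigma$ has dropped by a factor of at least $\exp(\ln^2n)$.
3. If the number of steps in this phase exceeds the record of $\vartheta$, make it the new record.

Apart from comparisons of function values, this rule uses only $n$ and $\lambda$.

## 3. PRELIMINARIES

An event holds *with an overwhelming probability* (w.o.p.) if it fails with probability $\exp(-n^{\Omega(1)})$. All asymptotics refer to $n\to\infty$.

Let $H:=n^\varepsilon$. We write $\tilde O(y)$ for a quantity of absolute value $O(H^Cy)$, where $C$ is an absolute constant. Only finitely many exponents $C$ occur, and none depends on $\varepsilon$. We fix $\varepsilon$ so small that all these powers of $H$, and $H^{16}$, are at most $n^{1/100}$.

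**LEMMA 1.** *We have $D\ge4n$ and $\operatorname{Tr}A\le D\le4\operatorname{Tr}A$. A minimizer $\nu^*$ of $S(\nu)/\nu$ exists. It satisfies $\nu^*S'(\nu^*)=S(\nu^*)$ and $\nu^*\ge1/4$, and $\vartheta^*:=\operatorname{Tr}A/S(\nu^*)$ lies in $(1/4,1)$.*

PROOF. The first bound follows from $\nu(a-\nu)\le a^2/4$. Since all $a_i\ge1$,
$$\operatorname{Tr}A<S(\nu)\le\frac{\operatorname{Tr}A}{1-\nu}.\tag{1}$$
This gives $D\ge\operatorname{Tr}A$ and, with $\nu=1/2$, $D\le4\operatorname{Tr}A$. The function $S(\nu)/\nu$ tends to infinity at both ends of $(0,1)$, so it has a stationary minimizer. The remaining claims follow from $\operatorname{Tr}A<S(\nu^*)=\nu^*D\le4\nu^*\operatorname{Tr}A$. ∎

Now consider one step from a point $x\ne0$. Expectations are conditional on the history before this step. Write $m_i=\sigma_iU_i$, where $U_i$ is uniform on the sphere of radius $\sqrt n$. For a fixed vector $v$ and a fixed symmetric matrix $B$, each of the inequalities
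$$|v\cdot U_i|\le H|v|,\qquad|U_i^\top BU_i-\operatorname{Tr}B|\le H\sqrt n\,\|B\|\tag{2}$$
fails with probability $e^{-\Omega(H^2)}$, by concentration on the sphere (Ledoux, 2001). For Gaussian mutations the same is true of $\bigl||Z_i|-\sqrt n\bigr|\le H$.

A step is *typical* if these inequalities hold for all $i$ and for all the vectors and matrices that the argument at hand uses. These are always polynomially many and are fixed before the step. As $\lambda\le e^H$, a step is atypical with probability $e^{-\Omega(H^2)}$. So w.o.p. all of polynomially many steps are typical.

We also use the Azuma–Hoeffding inequality, with a union bound, in the following form. Let $X_t$ be determined by the history up to and including step $t$, and suppose $|X_t|\le\beta$. Then w.o.p., for every interval of $j$ steps within a polynomial horizon,
$$\Bigl|\sum(X_t-\mathsf E X_t)\Bigr|\le2\beta H\sqrt j.\tag{3}$$
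For $\beta=\tilde O(1/n)$, the right-hand side is $\tilde O(jn^{-5/4}+n^{-3/4})$.

For the rest of this section, assume (C1), (C2) and $|x|\le n|x_0|/2$. Put
$$g:=Ax,\qquad e:=\frac{\nabla f(x)}{|\nabla f(x)|},\qquad z_i:=-e\cdot U_i,\qquad\bar\sigma:=\frac{H^8|x|}n .$$
Then $|x|\le|g|\le H|x|$ and $|\nabla f(x)-g|\le n^{-1/2}|x|$.

Call $m_i$ *short* if $\sigma_i\le\bar\sigma$. For a short $m_i\neq0$ whose direction satisfies (2) with $B=A$, Taylor's formula gives
$$\frac{f(x)-f(x+m_i)}{\sigma_i|\nabla f(x)|}=z_i-\frac{\sigma_i\operatorname{Tr}A}{2|\nabla f(x)|}+\tilde O(n^{-1/2}).\tag{4}$$

Let $\hat m$ be the selected mutation if it is short. Let $\hat m:=0$ if it is not short or if the parent is kept. Define $w$ and $q$ by
$$\mathsf E[e\cdot\hat m]=-w|g|,\qquad q:=\mathsf E|\hat m|^2/n .$$
By (2), $w=\tilde O(1/n)$. The next lemma says that, whatever the lengths are, selection can push the search point only along the gradient.

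**LEMMA 2.** $\;|\mathsf E\hat m+wg|=\tilde O(n^{-3/2}|x|)$.

The proof is in the appendix. It yields the expected change of any reasonably conditioned quadratic form.

**LEMMA 3.** *Let $B$ be symmetric with spectrum in $[H^{-16},H^2]$, and let $Y(x)=x^\top Bx$. Put $X_B:=\ln(Y(x+\hat m)/Y(x))$ if the step is typical, and $X_B:=0$ otherwise. Then $X_B=\tilde O(1/n)$ and*
$$\mathsf E X_B=\frac{-2w\,x^\top Bg+q\operatorname{Tr}B}{Y(x)}+\tilde O(n^{-3/2}).$$

PROOF. We have $Y(x+\hat m)-Y(x)=2Bx\cdot\hat m+\hat m^\top B\hat m$. In a typical step both terms are $\tilde O(|x|^2/n)$, and the second equals $|\hat m|^2\operatorname{Tr}B/n+\tilde O(n^{-3/2}|x|^2)$. Hence $X_B$ differs from the relative change of $Y$ by $\tilde O(n^{-2})$.

Since $|\hat m|\le\sqrt n\,\bar\sigma$ always, atypical steps contribute an exponentially small amount to the expected relative change. Now apply Lemma 2. ∎

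It remains to relate the directed movement $w$ to the undirected movement $q$.

**LEMMA 4.** *(a) If $w>0$, then $w^2|g|^2\le2\ln(\lambda+1)\,q$.*

*(b) Consider comma selection and Gaussian mutations with $\sigma\le\bar\sigma/2$. Put $s:=\sigma\operatorname{Tr}A/|g|$ and $z_i':=-e\cdot Z_i$. In a typical step all mutations are short and*
$$\frac{f(x)-f(x+m_i)}{\sigma|\nabla f(x)|}=z_i'-\frac s2+\tilde O(n^{-1/2}).\tag{5}$$
*Moreover, $w|g|=\sigma(c+\tilde O(n^{-1/2}))$ and $q=\sigma^2(1+\tilde O(n^{-1/2}))$.*

PROOF. (a) The even moments of $z_i$ are at most those of a standard normal variable, so $\mathsf E e^{\gamma z_i}\le e^{\gamma^2/2}$. For $\gamma>0$,
$$\exp\Bigl(-\gamma\,e\cdot\hat m-\frac{\gamma^2|\hat m|^2}{2n}\Bigr)\le1+\sum_{i=1}^\lambda\exp\Bigl(\gamma\sigma_iz_i-\frac{\gamma^2\sigma_i^2}2\Bigr).$$
The right-hand side has expectation at most $\lambda+1$. By Jensen's inequality, $\gamma w|g|-\gamma^2q/2\le\ln(\lambda+1)$. Choose $\gamma=w|g|/q$.

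(b) In a typical step $\sigma_i=\sigma(1+\tilde O(n^{-1/2}))$. Also $\sigma_iz_i=\sigma z_i'$, so (5) follows from (4). By (5), the selected mutant has $z'_i=\max_jz'_j+\tilde O(n^{-1/2})$, and the $z_j'$ are independent standard normal variables. Take expectations. By the Cauchy–Schwarz inequality, atypical steps contribute only $e^{-\Omega(H^2)}$ to $w|g|/\sigma$ and to $q/\sigma^2$. ∎

## 4. LOWER BOUND

We begin with a bound that ignores the landscape. It sharpens the constant in Jägersküpper's theorem and serves as our baseline. The constant itself is not the new point: it also arises from the counting argument of Teytaud and Gelly (2006).

**THEOREM 1.** *Let $n\ge3$. For every measurable $f$ and every $(1\overset{+}{,}\lambda)$ ES with arbitrarily adapted isotropic mutations,*
$$\mathsf P\{T_b\le t\}\le(\lambda+1)^t\,2^{-b(n-2)}.$$
*In particular, for $b\ge1$, w.o.p. $T_b\ge(1-o(1))\,bn\ln2/\ln(\lambda+1)$.*

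PROOF. Let $h(x)=|x|^{2-n}$. By Newton's shell theorem, the mean of $h$ over the sphere of radius $\ell$ around $x$ is $\max\{|x|,\ell\}^{2-n}\le h(x)$. Since $h(x_{t+1})\le h(x_t)+\sum_ih(x_t+m_i)$, the process $(\lambda+1)^{-t}h(x_t)$ is a nonnegative supermartingale. The maximal inequality gives the first claim. For the second, take $t=(1-n^{-1/2})\,b(n-2)\ln2/\ln(\lambda+1)$. ∎

This bound treats selection as if it always chose the mutant closest to the optimum. To go further we must use that selection follows $f$.

Here is the idea. Split $x$ into components $x_J$ in eigenspaces with eigenvalue $\alpha_J$ and dimension $n_J$. Lemma 3 suggests that $\ln|x_J|^2$ has drift about
$$-2w\alpha_J+qn_J/|x_J|^2 .$$
Fast progress in the flat directions needs a large $w$, hence a large $q$ by Lemma 4, and this inflates the other components. The adaptation could try to alternate between these two effects. To rule this out we use a weighted sum of the logarithms $\ln|x_J|^2$. The drift of this potential has the same lower bound in every state and for every choice of lengths. Such logarithmic potentials are familiar from the variational formula for a principal eigenvalue (Donsker and Varadhan, 1975).

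We first group the eigenvalues. By (C3) there is an $\eta=o(1)$ with $\eta\ge1/H$ such that $[1,1+\eta]$ contains at least $n/H$ eigenvalues. Divide the spectrum into the bins
$$[1,1+\eta],\quad(1+\eta,(1+\eta)^2],\quad\dots$$
At most $H^2$ bins are needed. Discard every bin that contains fewer than $n/H^5$ eigenvalues. The first bin is kept. For a kept bin $J$, let $\alpha_J$ be its left endpoint, $n_J$ the number of its eigenvalues, and $P_J$ the orthogonal projection onto the corresponding eigenvectors. Sums over $J$ range over the kept bins.

**LEMMA 5.** *Under (C1) and (C3) there are weights $\omega_J>0$ with sum $1$ such that $\bar\alpha:=\sum_J\omega_J\alpha_J$ and $\Gamma:=\sum_J\alpha_J\sqrt{\omega_Jn_J}$ satisfy*
$$\frac1{Hn}\le\frac{\bar\alpha^2}{\Gamma^2}\le(1+o(1))\frac4D .$$

PROOF. Let $\tilde A$ have the eigenvalues $\alpha_J$ with multiplicities $n_J$. Let $\tilde S$, $\tilde D$ and $\tilde\nu$ be its function $S$, its value $D$ and its minimizer. Put
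$$\omega_J:=\frac{n_J\alpha_J^2}{(\alpha_J-\tilde\nu)^2\,\tilde S'(\tilde\nu)}.$$
These weights sum to $1$. Evaluating $\tilde S$ and $\tilde S'$ at $\tilde\nu$ and using $\tilde\nu\tilde S'=\tilde S$, we get
$$\Gamma=\frac{\tilde S}{\sqrt{\tilde S'}},\qquad\bar\alpha=\frac{\tilde S+\tilde\nu\tilde S'}{\tilde S'}=2\tilde\nu,\qquad\frac{\bar\alpha^2}{\Gamma^2}=\frac{4\tilde\nu}{\tilde S}=\frac4{\tilde D}.$$
By Lemma 1, $\tilde D\le4Hn$, which gives the first inequality.

For the second, evaluate $S$ at $\nu=(1-\eta)\tilde\nu$. The kept eigenvalues contribute at most $(1+\eta)^2\tilde S(\tilde\nu)$. At most $n/H^3$ eigenvalues were discarded, and each contributes at most $H/\eta\le H^2$. Since $\tilde S(\tilde\nu)\ge n/2$, we obtain $D\le S(\nu)/\nu\le(1+o(1))\tilde D$. ∎

A component $P_Jx$ may vanish, so we regularize the potential. With $\rho:=H^{-16}$, put
$$B_J:=P_J+\rho I,\qquad Y_J(x):=x^\top B_Jx,\qquad\Psi(x):=\sum_J\omega_J\ln Y_J(x).$$
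Then
$$\ln(\rho|x|^2)\le\Psi(x)\le\ln((1+\rho)|x|^2).\tag{6}$$
Define $C_\lambda:=c_\lambda^2$ for a $(1,\lambda)$ ES with Gaussian mutations, and $C_\lambda:=2\ln(\lambda+1)$ for every other $(1\overset{+}{,}\lambda)$ ES with isotropic mutations.

**LEMMA 6.** *Assume (C1)–(C3) and $|x|\le|x_0|$. There is a random variable $X=\tilde O(1/n)$ such that $\Psi$ changes by at least $X$ in a typical step, and*
$$\mathsf E X\ge-(1+o(1))\,4C_\lambda/D$$
*uniformly in $x$ and in the adaptation.*

PROOF. First consider a mutation with $\sigma_i\ge H^7|x|/n$ in a typical step. By (2), it changes each $Y_J$ by at least
$$-4H\sigma_i|x|+\frac{\sigma_i^2n}{2H^5}>0 .$$
So such a mutation increases $\Psi$. In particular, we can take $X:=0$ for Gaussian mutations with comma selection and $\sigma>\bar\sigma/2$.

In all other cases, take $X:=\sum_J\omega_JX_{B_J}$. By the preceding observation, $\Psi$ changes by at least $X$ in a typical step. With $w_+:=\max\{w,0\}$, Lemma 4 gives
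$$w_+^2|g|^2\le C'q,\qquad\text{where }C'=(1+o(1))C_\lambda.$$

Put $W:=|g|^2\sum_J\omega_Jn_J/Y_J$. We have $\operatorname{Tr}B_J\ge n_J$ and
$$0\le x^\top B_Jg\le(1+\eta)\alpha_JY_J+\rho H|x|^2 .$$
Since $|x|\le|g|$ and $n_J\ge n/H^5$, it follows that
$$\sum_J\omega_J\frac{x^\top B_Jg}{Y_J}\le K:=(1+\eta)\bar\alpha+\frac{\rho H^6W}n .$$
By Lemma 3,
$$\mathsf E X\ \ge\ -2w_+K+\frac{w_+^2W}{C'}-\tilde O(n^{-3/2})\ \ge\ -\frac{C'K^2}W-\tilde O(n^{-3/2}).\tag{7}$$

We now bound $W$ from both sides. We have $\sum_J\alpha_J^2Y_J\le(1+\rho H^4)|g|^2$. Hence, by the Cauchy–Schwarz inequality,
$$(1+\rho H^4)\,W\ge\Bigl(\sum_J\alpha_J^2Y_J\Bigr)\Bigl(\sum_J\frac{\omega_Jn_J}{Y_J}\Bigr)\ge\Gamma^2 .$$
On the other hand, $Y_J\ge\rho|x|^2$ gives $W\le H^2n/\rho$. Therefore
$$\frac K{\sqrt W}\le(1+o(1))\frac{\bar\alpha}\Gamma+\frac{\sqrt\rho\,H^7}{\sqrt n}=(1+o(1))\frac{\bar\alpha}\Gamma,$$
where the last step uses $\sqrt\rho\,H^7=1/H$ and the first inequality of Lemma 5. Insert this into (7) and use the second inequality of Lemma 5. The error term in (7) is $o(C_\lambda/D)$ because $D\le4Hn$. ∎

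**THEOREM 2.** *Assume (C1)–(C3). For every $(1\overset{+}{,}\lambda)$ ES with arbitrarily adapted isotropic mutations, w.o.p.*
$$T_b\ \ge\ (1-o(1))\,(b-\log_2n)\,\frac{D(A)\ln2}{2C_\lambda}.$$
*On SPHERE the term $\log_2n$ can be dropped.*

PROOF. Take the horizon $N:=\lceil bD/C_\lambda\rceil=\mathrm{poly}(n)$. Let $X_t$ be as in Lemma 6 if $|x_t|\le|x_0|$, and let $X_t:=0$ otherwise. W.o.p. the first $N$ steps are typical and (3) holds. Assume this, and assume $T_b\le N$, since otherwise there is nothing to prove.

Let $t_1$ be the smallest time such that $|x_t|\le|x_0|$ for all $t_1\le t\le T_b$. In a typical step every mutant satisfies
$$|x+m_i|^2\ge|x|^2-2H\sigma_i|x|+n\sigma_i^2\ge(1-H^2/n)|x|^2 .$$
Hence $|x_{t_1}|\ge(1-o(1))|x_0|$. By (6),
$$\Psi(x_{t_1})-\Psi(x_{T_b})\ge2b\ln2-16\ln H-o(1).$$
By Lemma 6 and (3), the same difference is at most $(1+o(1))\,4C_\lambda T_b/D+o(1)$. Since $16\ln H\le\ln n$, the claim follows.

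On SPHERE there is a single bin and $\Psi(x)=\ln((1+\rho)|x|^2)$, so the term $16\ln H$ does not arise. ∎

## 5. UPPER BOUND

The $\vartheta$-rule is designed to hold the normalized mutation strength
$$s=\sigma\operatorname{Tr}A/|Ax|$$
close to $s^*:=2\vartheta c$. By (5), a step succeeds with probability about $P(s):=1-\Phi(s/2)^k$, and $P(s^*)=p^*$. The rule reacts on the time scale $\sqrt n$, while $|Ax|$ changes only on a time scale of about $n$.

Once $s$ is fixed, progress is best measured neither by $f$ nor by $|x|^2$. We use the quadratic form of $A^2(A-\nu I)^{-1}$, because its drift is bounded by a negative multiple of the form itself.

Let $\zeta:=n^{-1/8}$. We show in the appendix that, for an absolute constant $c_0>0$,
$$P(s^*+\zeta/2)\le p^*-2c_0\zeta,\qquad P(s^*-\zeta/2)\ge p^*+2c_0\zeta.\tag{8}$$
Call a pair $(\vartheta,\nu)$ *admissible* if $\vartheta\in[1/4,1)$, $\nu\in[1/H,1)$ and $\vartheta S(\nu)\le\operatorname{Tr}A$.

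**LEMMA 7.** *Assume (C1) and (C2), and let $(\vartheta,\nu)$ be admissible. Start the $\vartheta$-rule with $s_0\in[H^{-2},H^2]$. Then w.o.p. the following hold for all $t$ within any given polynomial horizon.*

*(a) $s_t\in[H^{-2}/2,\,2H^2]$, and $\ln|Ax_t|$ changes by $\tilde O(1/n)$ per step.*

*(b) If $t\ge n^{3/4}$, then $|s_t-s^*|\le2\zeta$.*

*(c) $\displaystyle\ln\frac{|x_t|}{|x_0|}\le\ln H+o(1)-(1-o(1))\,\frac{2c^2\vartheta\nu}{\operatorname{Tr}A}\,t$. On SPHERE the term $\ln H$ can be dropped.*

PROOF. Stop the process as soon as $s_t$ leaves the interval in (a) or $|x_t|>n|x_0|/2$. We prove the estimates up to and including this stopping time. They then show that the process is not stopped within the horizon. Throughout, we assume that all steps are typical and that (3) holds for the variables used below.

Before the process is stopped, $\sigma\le2H^3|x|/n$, so Lemma 4(b) applies. By Lemma 3 with $B=A^2$, $\ln|Ax|$ changes by $\tilde O(1/n)$ per step. Thus
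$$\ln s_{t+1}-\ln s_t=n^{-1/2}\bigl(\mathbf 1\{\text{success}\}-p^*\bigr)+\tilde O(1/n).$$

If $s_t>s^*+\zeta$, then (5) and (8) bound the success probability by $p^*-c_0\zeta$. Consider $j$ consecutive steps that all start with $s>s^*+\zeta$. By (3), they change $\ln s$ by at most
$$n^{-1/2}\bigl(-c_0\zeta j/2+2H\sqrt j\bigr).$$
This is at most $\tilde O(n^{-3/8})$ for every $j$, and it is at most $-\Omega(n^{1/8})$ for $j\ge n^{3/4}$. The latter is impossible, because the range of $\ln s$ has length $O(\ln n)$.

A maximal run of such steps starts either at time $0$ or at a value $s\le(s^*+\zeta)\exp(2n^{-1/2})$. Hence $s_t\le(1+\tilde O(n^{-3/8}))\max\{s_0,s^*+\zeta\}$ for all $t$, and $s_t\le s^*+2\zeta$ for $t\ge n^{3/4}$. Runs with $s<s^*-\zeta$ are treated symmetrically. As $1/4\le s^*\le H$, this proves (a) and (b).

For (c), put $\nu':=(1-1/H)\nu$ and $B:=A^2(A-\nu'I)^{-1}$, and let $Y(x)=x^\top Bx$. The spectrum of $B$ lies in $[1,H^2]$. From $BA=A^2+\nu'B$ and admissibility we get
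$$x^\top Bg=|g|^2+\nu'Y(x),\qquad\operatorname{Tr}B=S(\nu')\le\operatorname{Tr}A/\vartheta .$$
When $|s-s^*|\le2\zeta$, Lemma 4(b) gives
$$w=\frac{2c^2\vartheta+\tilde O(\zeta)}{\operatorname{Tr}A},\qquad q\operatorname{Tr}B\le\frac{4c^2\vartheta+\tilde O(\zeta)}{\operatorname{Tr}A}\,|g|^2 .$$
So the terms containing $|g|^2$ in Lemma 3 cancel up to the error, and
$$\mathsf E X_B\le-\frac{4c^2\vartheta\nu'}{\operatorname{Tr}A}+\tilde O(\zeta/n)=-(1-o(1))\frac{4c^2\vartheta\nu}{\operatorname{Tr}A}.$$

The first $\lceil n^{3/4}\rceil$ steps contribute only $\tilde O(n^{-1/4})$. By (3),
$$\ln\frac{Y(x_t)}{Y(x_0)}\le o(1)-(1-o(1))\frac{4c^2\vartheta\nu}{\operatorname{Tr}A}\,t .$$
Now (c) follows from $|x|^2\le Y(x)\le H^2|x|^2$. On SPHERE, $Y$ is a multiple of $|x|^2$, so no factor is lost. ∎

Condition (C4) implies $s_0\in[H^{-2},H^2]$. Lemma 7(c) therefore yields the runtime for a fixed $\vartheta$.

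**THEOREM 3.** *Assume (C1), (C2) and (C4), and let $(\vartheta,\nu)$ be admissible. For the $(1,\lambda)$ ES with the $\vartheta$-rule, w.o.p.*
$$T_b\le(1+o(1))\,(b+\log_2n)\,\frac{E\ln2}{2c_\lambda^2},\qquad\text{where }E:=\frac{\operatorname{Tr}A}{\vartheta\nu}.$$
*On SPHERE the term $\log_2n$ can be dropped.*

Three choices of $\vartheta$ are of particular interest.

- **The best parameter.** The pair $(\vartheta^*,\nu^*)$ from Lemma 1 is admissible and gives $E=D$. On SPHERE, $\vartheta^*=1/2$ and $D=4n$. So w.o.p. $T_b\le(2+o(1))\,bn\ln2/c_\lambda^2$ for all $b$ and $\lambda$ allowed by (C1).
- **One parameter for all landscapes.** The pair $(1/2,\vartheta^*\nu^*)$ is admissible, since convexity gives $S(\vartheta^*\nu^*)\le(1-\vartheta^*)S(0)+\vartheta^*S(\nu^*)\le2\operatorname{Tr}A$. So $\vartheta=1/2$ achieves $E=2D$ for every $A$.
- **A large mean eigenvalue.** Let $0<\gamma\le1/2$ and $\operatorname{Tr}A\ge n/\gamma^2$. Then $S(1-\gamma)\le\operatorname{Tr}A+n/\gamma\le(1+\gamma)\operatorname{Tr}A$. So $(1-\gamma,1-\gamma)$ is admissible and gives $E\le D/(1-\gamma)^2$. The same estimate shows $D=(1+O(\gamma))\operatorname{Tr}A$.

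The self-tuning rule achieves $E=D$ without any knowledge of $A$.

**THEOREM 4.** *Assume (C1), (C2) and (C4). For the $(1,\lambda)$ ES with the self-tuning rule, w.o.p.*
$$T_b\le(1+o(1))\,\bigl(b+O(\ln^4n)\bigr)\,\frac{D(A)\ln2}{2c_\lambda^2}.$$

PROOF. Put $\Lambda:=\ln^2n$. Consider a phase that starts with $s\in[H^{-2},H^2]$ at distance at most $|x_0|$. Lemma 7 applies from its starting point. Since $\sigma=s|Ax|/\operatorname{Tr}A$, part (a) shows that
$$\ln(\sigma/|x|)=O(\ln n)\tag{9}$$
throughout the phase. It also shows that the phase lasts more than $n^{3/4}$ steps, so by part (b) it ends with $s\in[H^{-2},H^2]$. By (9), after $i\ge1$ phases we have
$$\ln(|x|/|x_0|)\le-i\Lambda+O(\ln n)<0 .$$
So Lemma 7 applies to the next phase as well. By induction and a union bound, w.o.p. it applies to all of the first $M:=\lceil(b\ln2+O(\ln n))/\Lambda\rceil$ phases, and these suffice for $b$ halvings.

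By (9) and Lemma 7(c), a phase with an admissible pair $(\vartheta,\nu)$ lasts at most
$$(1+o(1))\,\frac{\Lambda\operatorname{Tr}A}{2c^2\vartheta\nu}$$
steps. Let $\vartheta^\circ$ be the largest candidate not exceeding $\vartheta^*$. Then $(\vartheta^\circ,\nu^*)$ is admissible and $\vartheta^\circ\ge\vartheta^*-1/G$. So every phase with $\vartheta^\circ$ lasts at most $L:=(1+o(1))\Lambda D/(2c^2)$ steps. For any candidate $\vartheta$, the pair $(\vartheta,1-\vartheta)$ is admissible by (1). As $\operatorname{Tr}A\le D$, every phase lasts $O(GL)$ steps.

The record of $\vartheta^\circ$ never exceeds $L$. Hence a candidate that has once needed more than $L$ steps is never chosen again. So fewer than $G$ phases are longer than $L$, and $T_b\le ML+O(G^2L)$. Since $G^2\Lambda=O(\ln^4n)$, the claim follows. ∎

Theorems 2 and 4 together determine the optimal runtime.

**COROLLARY 1.** *Assume (C1)–(C4) and $b=\omega(\ln^4n)$. For the $(1,\lambda)$ ES with the self-tuning rule, w.o.p.*
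$$T_b=(1\pm o(1))\,\frac{b\,D(A)\ln2}{2c_\lambda^2}.$$
*Every $(1,\lambda)$ ES with arbitrarily adapted Gaussian mutations needs at least $1-o(1)$ times this number of steps w.o.p. If $\lambda\to\infty$, the same holds for every $(1\overset{+}{,}\lambda)$ ES with arbitrarily adapted isotropic mutations, and the optimal runtime is $(1\pm o(1))\,bD(A)\ln2/(4\ln\lambda)$ steps.*

## 6. DISCUSSION AND OUTLOOK

On SPHERE, Theorems 1 and 3 close the gap of order $\sqrt{\ln\lambda}$ that Jägersküpper (2006a) left for comma selection. On other landscapes the function-independent bound can be far from the truth. For example, let half of the eigenvalues equal $1$ and the other half equal $\kappa$, where $\kappa\to\infty$ and $\kappa\le n^\varepsilon$. Then $D\sim\kappa n/2$, and for $\lambda\to\infty$ the optimal runtime is about $\kappa/8$ times the bound of Theorem 1. No control of the mutation lengths avoids this slowdown.

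The optimal mutation strength is in general not the one that is best for a single step. By (5), the expected fitness gain of a step is, to leading order, proportional to $cs-s^2/2$. This is largest at $s=c$ and vanishes at $s=2c$. The long-run optimum is attained at $s=2\vartheta^*c$, and $\vartheta^*\to1$ when $\operatorname{Tr}A/n\to\infty$. Our lower bound shows that varying $s$ over time cannot improve on this constant value in the leading term.

Several cases remain open. We have not optimized $\varepsilon$, and our proofs do not cover arbitrary polynomial condition numbers. The lower bound needs (C3), because its potential is built from eigenspaces of large dimension. For bounded $\lambda$ with plus selection or non-Gaussian lengths, our bounds determine the order of the optimal runtime but not its constant. Finally, the additive terms mean that, away from SPHERE, the bounds are sharp only for sufficiently many halvings.

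## APPENDIX

### Proof of Lemma 2

Let $v$ be a unit vector orthogonal to $e$. Condition on all lengths, fix an index $i$ with $0<\sigma_i\le\bar\sigma$, and condition also on all other mutants. Let $F_i$ be the event that mutant $i$ is selected. Call $U_i$ *good* if it satisfies (2) for the vectors $e$ and $v$ and for the matrix $A$.

The best competing function value is now fixed. By (4), there are a number $\tau$ and a deterministic $\delta=\tilde O(n^{-1/2})$ with the following property. For good $U_i$, the event $F_i$ occurs if $z_i>\tau+\delta$, and it does not occur if $z_i<\tau-\delta$.

Reflection in the hyperplane orthogonal to $v$ preserves $z_i$ and the law of $U_i$. Hence $\mathsf E[(v\cdot U_i)\mathbf 1\{z_i>\tau\}]=0$, and so
$$\bigl|\mathsf E[(v\cdot U_i)\mathbf 1_{F_i}]\bigr|\le H\,\mathsf P\{|z_i-\tau|\le\delta,\ |z_i|\le H\}+e^{-\Omega(H^2)}.$$

The probability on the right vanishes unless $|\tau|\le H+\delta$. The density of $z_i$ is proportional to $(1-z^2/n)^{(n-3)/2}$, and its logarithm has derivative $O(H)$ on $[-2H,2H]$. So the density varies by at most a constant factor on $[\tau-\delta,\tau+\delta+1/H]$. Therefore the probability is at most
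$$O(\delta H)\,\mathsf P\{\tau+\delta<z_i<\tau+\delta+1/H\}\le O(\delta H)\bigl(\mathsf P(F_i)+e^{-\Omega(H^2)}\bigr).$$

Now average over the other mutants, multiply by $\sigma_i\le\bar\sigma$, and sum over the short mutations. The events $F_i$ are disjoint and $\lambda\le e^H$. Averaging over the lengths gives
$$|\mathsf E[v\cdot\hat m]|=\tilde O(\delta\bar\sigma)=\tilde O(n^{-3/2}|x|).$$
This holds for every unit vector $v\perp e$, so $|\mathsf E\hat m+w|g|e|=\tilde O(n^{-3/2}|x|)$. Finally, $\bigl||g|e-g\bigr|\le2n^{-1/2}|x|$ and $w=\tilde O(1/n)$. ∎

### Proof of the inequalities (8)

Let $z_{\max}$ be the maximum of $\lambda$ independent standard normal variables. Then $\bar\Phi(z_{\max})$ is the minimum of $\lambda$ independent uniform variables. Since $\ln\bar\Phi$ is concave, Jensen's inequality gives
$$\ln\bar\Phi(c)\ge\mathsf E\ln\bar\Phi(z_{\max})=-\sum_{j=1}^\lambda\frac1j\ge-1-\ln\lambda .$$
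Thus $\lambda p\ge\lambda\bar\Phi(c)\ge\exp(-1)$. Together with $p\le1/2$, this shows $\exp(-1)\le kp\le1$.

Let $|s-s^*|\le\zeta$. The derivative of $\ln\bar\Phi$ is $O(H)$ on $[0,H]$, so $\bar\Phi(s/2)=(1+o(1))p$. Moreover, $\phi\ge\bar\Phi/2$ on $[0,\infty)$, and $\Phi(s/2)^{k-1}\ge(1-1.1p)^{1/p}=\Omega(1)$. Hence
$$-P'(s)=\frac k2\,\phi(s/2)\,\Phi(s/2)^{k-1}=\Omega(kp)=\Omega(1).$$
Integrating from $s^*$ to $s^*\pm\zeta/2$ proves (8). ∎
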